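# TIGHT SAMPLE AND COMMUNICATION COMPLEXITY OF COALITION-OPTIMAL MULTI-AGENT REINFORCEMENT LEARNING WITH AVERAGE REWARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we determine how the cost of learning to coordinate grows with the number of agents in cooperative multi-agent reinforcement learning (MARL) with average reward. A team of $N$ agents, each with $A$ actions, seeks a product policy that no group of $k$ agents can improve by more than $\epsilon$. Fix $k\ge2$ and a lower bound on the stationary state probabilities. We show that, once $N$ is at least logarithmic in $A/\epsilon$, the minimax sample complexity for small $\epsilon$ is
$$\tilde\Theta\big(HA^k\min\{N,1/\epsilon\}^k/\epsilon^3\big),$$
where $H$ is the mixing time. For pairs of agents, the cost grows as $N^2/\epsilon^3$ until $N\approx1/\epsilon$ and then stays at $1/\epsilon^5$. The lower bound holds even for centralized learners that return randomized policies. A decentralized algorithm attains it with $\mathcal O(D/\epsilon)$ communication rounds on a network of diameter $D$, which is also optimal up to logarithmic factors.

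## 1 INTRODUCTION

**1) Background and Motivations:** In fully decentralized MARL, agents share a state but see only their own actions and rewards. Hairi, Liu and Lu (2022) gave a finite-time analysis of this model with average reward. Their actor-critic algorithm reaches an approximate stationary point with $\tilde{\mathcal O}(N^2/\epsilon^2)$ samples. They name global convergence and scalability in the system size as future directions. These two goals conflict:

- First, stationarity does not imply coordination. Suppose that two agents earn $1$ if both play $1$, earn $0.1$ if both play $0$, and earn nothing otherwise. Neither can improve the profile $(0,0)$ alone, although together they can gain $0.9$.

- Second, global optimality does not scale. A single good joint action can be hidden among $A^N$ candidates.

The standard intermediate goal is *$k$-optimality*: no coalition of at most $k$ agents can raise the team reward. It is Nash equilibrium for $k=1$ and global optimality for $k=N$. We ask what each level of coordination costs as a function of $N$.

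**2) Technical Challenges:** Exhaustive local search pays three factors: $(NA)^k$ candidate moves, $1/\epsilon^2$ samples per candidate, and $1/\epsilon$ improvements. There are two obstacles to proving that these factors must multiply.

First, the learner may return a randomized policy. A little randomness from each of many agents can hide a profitable joint move, so a hard instance for deterministic policies may have easy randomized solutions. This effect is real, and it is why the complexity stops growing at $N\approx1/\epsilon$.

Second, the hard instance must force about $1/\epsilon$ separate searches even when there are only logarithmically many agents. The same agents must be reused without letting information pass from one search to the next.

**3) Main Results and Contributions:**

- We prove that the three factors multiply for every $k\ge2$, with $N$ replaced by about $\min\{N,k/\epsilon\}$ (Theorem 2). The main tool is a payoff structure that forces every approximately $k$-optimal policy to be nearly deterministic and does not penalize the relevant $k$-agent moves.

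- We give a matching decentralized algorithm that uses one Markovian trajectory (Theorem 1). Hence a central controller has no polynomial advantage in the worst case.

- We prove that $\tilde\Theta(D/\epsilon)$ communication rounds are necessary and sufficient for learners with polynomially many samples.

## 2 RELATED WORK

**1) MARL Theoretical Analysis and Algorithm Design:** Zhang et al. (2018) proved asymptotic convergence of networked actor-critic methods, and Hairi et al. (2022) obtained rates without joint-action knowledge. For $k=1$, Song et al. (2022) learn a Nash equilibrium of an episodic Markov potential game with $\tilde{\mathcal O}(N/\epsilon^3)$ episodes. Our outer loop is a coalition version of their coordinate ascent. Cheng et al. (2024) obtain an $\epsilon^{-5}$ rate with average reward. Alatur et al. (2024) obtain an iteration bound of order $\sqrt N$ with exact values, and Xiong and Singh (2026) study limited communication. These equilibrium guarantees concern unilateral deviations.

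**2) Coalitional Solution Concepts:** Stability against coalitions goes back to Aumann (1959). The quality of $k$-optimal solutions has been studied in distributed constraint optimization (Pearce and Tambe, 2007) and in common-interest games (Ferguson et al., 2023). Liu et al. (2026) study the computation of correlated strategies that limit coalition gains. We know of no published matching sample bounds for learning $k$-optimal policies with $k\ge2$.

**3) Related Techniques:** Hidden paths are a standard source of lower bounds for local search (Aldous, 1983). Babichenko and Rubinstein (2020) prove hardness of mixed equilibria in potential games at high precision. Revealing hidden data one stage at a time follows Nemirovski (1994), and Arjevani et al. (2023) multiply the length of such a chain by a noise cost. Within one stage we use the bandit argument of Auer et al. (2002). We obtain the factor $H$ from a slowly switching two-state chain, as in Jaksch et al. (2010). In the upper bound, committing only a few agents resembles the increment arguments in regularity lemmas (Green, 2005), and the variance calculation follows the idea of Azar et al. (2013).

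Table 1: Dependence on $N$ and $\epsilon$ for team problems. In the second row, $\epsilon$ bounds a squared gradient norm.

| Paper | Reward | Guarantee | Sample complexity |
|---|---|---|---|
| Zhang et al. (2018) | Average | Stationarity | Asymptotic |
| Hairi et al. (2022) | Average | Stationarity, up to critic error | $\tilde{\mathcal O}(N^2/\epsilon^2)$ |
| Song et al. (2022) | Episodic | $k=1$ | $\tilde{\mathcal O}(N/\epsilon^3)$ |
| Cheng et al. (2024) | Average | $k=1$ | $\tilde{\mathcal O}(N^3/\epsilon^5)$ |
| **This paper** | Average | Fixed $k\ge2$ | $\tilde\Theta(\min\{N,1/\epsilon\}^k/\epsilon^3)$ |

## 3 MULTI-AGENT REINFORCEMENT LEARNING WITH AVERAGE REWARD

### 3.1 System Model

**Definition 1** (Networked Multi-Agent MDP). There are $N$ agents at the nodes of a graph $\mathcal G$, and a state space $\mathcal S$ of size $S$. Each agent has action set $\mathcal A=\{0,\dots,A-1\}$, with $A\ge2$. Given the state and the joint action, the local rewards $(r^1,\dots,r^N)$ and the next state are drawn from a fixed unknown distribution. Agent $i$ observes the state, its own action and $r^i$.

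One sample is one step of the environment. In one communication round, every agent may send a message of any length to its neighbors. Rounds take place between steps, on a schedule fixed in advance. A *policy* is a stationary product $\pi(a|s)=\prod_i\pi^i(a^i|s)$, and $P_\pi$ is its state transition matrix.

### 3.2 Technical Assumptions

**Assumption 1.** All local rewards lie in $[0,1]$.

**Assumption 2.** There are a known integer $H\ge1$ and a known $\nu>0$ such that every policy $\pi$ has a stationary distribution $d_\pi$ with
$$\min_s d_\pi(s)\ge\nu,\qquad \max_s\|P_\pi^H(s,\cdot)-d_\pi\|_{TV}\le\tfrac14.$$

This is a quantitative form of the usual ergodicity assumption. It implies $S\le1/\nu$.

**Assumption 3.** The graph $\mathcal G$ is known, connected and has diameter $D$. The agents know their indices and share a source of random bits.

### 3.3 The Objective Function

Let $\bar r=\frac1N\sum_ir^i$ be the team reward, and let $J(\pi)=\mathbb E_{s\sim d_\pi,\,a\sim\pi}[\bar r]$. For a coalition $C$ and a map $\sigma:\mathcal S\to\mathcal A^C$, write $(\sigma,\pi^{-C})$ for the policy in which $C$ follows $\sigma$ and everyone else follows $\pi$.

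**Definition 2.** A policy $\pi$ is *$(k,\epsilon)$-optimal* if
$$J(\sigma,\pi^{-C})\le J(\pi)+\epsilon\quad\text{for all } C \text{ with } 1\le|C|\le k \text{ and all }\sigma. \tag{1}$$

With the outsiders fixed, a coalition faces an ergodic MDP, which has a deterministic stationary optimal policy. Thus (1) also covers randomized, correlated and history-dependent deviations.

## 4 A CONSENSUS-BASED COALITION SEARCH ALGORITHM

The algorithm maintains a set $\mathcal K$ of *committed* agents. All other agents play uniformly at random. Given a confidence level $\delta$ and large universal constants $c_1,c_2$, set
$$L=k\log N+kS\log A+\log\frac{H}{\nu\epsilon\delta},\qquad n=\Big\lceil\frac{c_1HL}{\epsilon^2}\Big\rceil,\qquad B=\Big\lceil\frac{c_2A^kn\log(2/\nu)}{\nu}\Big\rceil.$$

**1) The Critic Step:** Uncommitted agents are already exploring. One batch therefore serves all coalitions that have the same committed members.

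---
**Algorithm 1: Coalition Critic**

**Input:** policy $\pi$, committed set $\mathcal K$.

1. For each $E\subseteq\mathcal K$ with $|E|\le k$, including $E=\emptyset$, run a batch of $B$ steps. In this batch $E$ plays uniformly and the others follow $\pi$. All actions are drawn with fresh shared bits.
2. Average the local reward sequences over a spanning tree, using at most $2D$ rounds.
3. For each $C$ with $1\le|C|\le k$, each $s$ and each $b\in\mathcal A^C$, take the first $n$ steps of batch $C\cap\mathcal K$ at which the state is $s$ and $C$ plays $b$.
4. For each $\sigma$, form the empirical rewards $\hat r$ and transition matrix $\hat P$ from the samples of the pairs $(s,\sigma(s))$. Choose a stationary distribution $\hat d$ of $\hat P$ by a fixed rule.

**Output:** $\hat J(C,\sigma)=\sum_s\hat d(s)\hat r(s)$, or $0$ if some required pair has fewer than $n$ samples.

---

No action is observed or transmitted, since each agent can compute the action labels in Line 3 from the shared bits. We make no privacy claim.

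**2) The Actor Step:** All agents hold the same estimates, so they agree on which coalition moves.

---
**Algorithm 2: Coalition Search**

1. Set $\pi$ to the uniform policy, $\mathcal K\leftarrow\emptyset$ and $v\leftarrow-\infty$.
2. Run Algorithm 1. Let $(C,\sigma)$ maximize $\hat J$, breaking ties by a fixed rule.
3. If $\hat J(C,\sigma)\le v+\epsilon/2$, **output** $\pi$.
4. Otherwise set $\pi\leftarrow(\sigma,\pi^{-C})$, $\mathcal K\leftarrow\mathcal K\cup C$ and $v\leftarrow\hat J(C,\sigma)$, and return to Line 2.

---

## 5 THEORETICAL COMPLEXITY ANALYSIS

Proofs are given in the Appendix.

### 5.1 Upper Bounds for Coalition Search (Algorithm 2)

**Theorem 1** (Achievable Complexity). *Suppose that Assumptions 1–3 hold. Let $1\le k\le N$ and $\epsilon,\delta\in(0,\frac12]$. With probability at least $1-\delta$, Algorithm 2 returns a $(k,\epsilon)$-optimal policy. It uses at most $8D/\epsilon$ communication rounds and*
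$$\mathcal O\left(\Big(eA\min\Big\{\frac Nk,\frac3\epsilon\Big\}\Big)^k\,\frac{HL\log(2/\nu)}{\nu\,\epsilon^3}\right) \tag{2}$$
*samples.*

### 5.2 Lower Bounds for All Algorithms

**Theorem 2** (Necessary Complexity). *There is a universal constant $c>0$ with the following property. Let $k\ge2$ and $\epsilon\in(0,\frac12]$, and let $m$ be an integer such that*
$$5k\log_2(A/\epsilon)\le m\le c\min\{N,\epsilon^{-1/3}\}. \tag{3}$$
*Say that a learner solves an instance if it returns a $(k,\epsilon)$-optimal policy with probability at least $\frac12$.*

*(a) Let $H\ge3$. Suppose that a learner, possibly centralized, uses at most $T$ samples and solves every two-state instance satisfying Assumptions 1–2 with $\nu=\frac13$. Then*
$$T\ge\Big(cA\min\Big\{\frac Nk,\frac1{\epsilon\log(1/\epsilon)}\Big\}\Big)^k\,\frac{H}{m^6\epsilon^3}. \tag{4}$$

*(b) For every integer $3\le D\le N/4$, there is a network of diameter $D$ on which any learner that solves all one-state instances with at most $2^{m/2}$ samples needs at least $cD/(m^2\epsilon)$ communication rounds.*

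Treat $k\ge2$ and $\nu\le\frac13$ as constants, and take $m=\Theta(\log(A/\epsilon))$. Then (2) and (4) agree up to logarithmic factors in $N$, $A$, $H$ and $\epsilon$ simultaneously. The bounds on communication agree as well.

For $N\le1/\epsilon$, no gradient estimator, variance reduction or reuse of samples improves polynomially on testing every coalition move afresh after each improvement. For larger teams, the exact exponent of $1/\epsilon$ is $k+3$. The bounds also allow $k$ to grow within (3), since the bases of the two $k$-th powers differ by only $\mathcal O(\log(1/\epsilon))$.

Some lower limit on $N$ is needed. One call to Algorithm 1 with $k=N$ finds a globally near-optimal policy with $\tilde{\mathcal O}(HA^N/\epsilon^2)$ samples, so the factor $\epsilon^{-3}$ cannot persist for fixed $N$ and $A$.

## 6 THE HARD INSTANCES

Both parts of Theorem 2 use one random function of the joint action. Set
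$$\alpha=2000\epsilon,\qquad\Delta=100m^2\alpha,\qquad M=\Big\lfloor\frac1{3\Delta}\Big\rfloor,\qquad K=\Big\lfloor\min\Big\{\frac N8,\frac{10^{-7}k}{\epsilon\log(1/\epsilon)}\Big\}\Big\rfloor.$$

**1) The Agents:** There are one *switch* and $K$ *workers*. The remaining agents have no effect. A worker's *bit* is $0$ if it plays action $0$, and $1$ otherwise.

Of the workers, $4m$ form $2m$ pairs. The bits of the first members of these pairs make up two *registers* $w^0,w^1\in\{0,1\}^m$. The other $K-4m$ workers are *searchers*. Write $x$ for their joint action and $|x|$ for its number of nonzero entries.

A joint action is *balanced* if $k$ divides $|x|$ and the two members of every pair have equal bits. Since $k\ge2$, changing one bit of a balanced action makes it unbalanced.

**2) The Chain of Searches:** Independently and uniformly, draw *keys* $y_1,\dots,y_M\in\{0,1\}^m$ and *needles* $\xi_0,\dots,\xi_{M-1}$. A needle is a joint action of the searchers with exactly $k$ nonzero entries. The number of possible needles is
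$$Q=\binom{K-4m}{k}(A-1)^k.$$

A joint action *shows* $y_t$ if $w^{t\bmod2}=y_t$. Its *level* $\ell$ is the largest such $t$, or $0$ if there is none. Its *bonus* is
$$\beta=\begin{cases}\Delta\big(2-\frac1m\operatorname{dist}(w^{(\ell+1)\bmod2},\,y_{\ell+1})\big),&\text{if }\ell<M\text{ and }x=\xi_\ell,\\0,&\text{otherwise,}\end{cases}$$
where $\operatorname{dist}$ is the Hamming distance. Define
$$\Phi=3\Delta\ell+\beta-\frac{10\alpha}{k}|x|. \tag{5}$$

One register holds the current key. Playing the current needle creates a small incentive to write the next key into the other register. The registers then exchange roles, and the same searchers face a new needle.

**3) The Payoff:** Let $W$ be the number of workers with bit $1$. Let $\zeta(j)=\sum_{i=1}^j1/i$, with $\zeta(0)=0$. Define
$$u=\begin{cases}u_{\rm w}:=100\cdot\mathbf 1\{\text{balanced}\}+\Phi,&\text{if the switch plays a nonzero action (work)},\\ u_{\rm r}:=96-\zeta(W)/\zeta(K),&\text{if the switch plays }0\text{ (reset)},\end{cases} \tag{6}$$
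and set $f=\frac13+\frac{u+1}{306}$.

If the workers randomize heavily, the switch prefers to reset, and resetting drives the workers to action $0$. If their bits are nearly deterministic and balanced, the switch prefers to work. The balance term then punishes each individual change of bit but is unaffected when $k$ searchers switch on together.

## 7 CONCLUSION AND DISCUSSION

We determined the sample and communication complexity of $k$-optimal learning for every fixed $k\ge2$, up to logarithmic factors. The sample cost grows as $N^k$ and saturates at $N\approx1/\epsilon$.

We have not shown that the dependence on $S$ and $\nu$ in (2) is tight. The lower bound does not cover $k=1$, where the divisibility condition is empty. Our instances also use interactions among many agents, and it remains open which restrictions on these interactions reduce the exponent $k+3$.

## A APPENDIX

### A.1 Supporting Lemmas for Theorem 1

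We use two standard facts. First, Assumption 2 implies (Levin and Peres, 2017, Section 4.4)
$$\max_{s,s'}\|P_\pi^t(s,\cdot)-P_\pi^t(s',\cdot)\|_{TV}\le2^{-\lfloor t/H\rfloor}. \tag{7}$$
The same bound holds for the distance from $P_\pi^t(s,\cdot)$ to $d_\pi$.

Second, let $X_1,\dots,X_n$ be i.i.d. with mean zero and $|X_j|\le R$, where $n\ge2$. By Maurer and Pontil (2009, Theorem 4), there is a universal constant $c'$ such that, with probability at least $1-4e^{-\lambda}$,
$$\Big|\frac1n\sum_jX_j\Big|\le c'\Big(\sqrt{\frac\lambda n\cdot\frac1n\sum_jX_j^2}+\frac{R\lambda}n\Big). \tag{8}$$

The next two lemmas concern one call to Algorithm 1, conditional on the past.

**Lemma 1.** *With probability at least $1-\epsilon\delta/8$, Line 3 finds $n$ samples for every $(C,s,b)$.*

*Proof.* All members of $C$ play uniformly in batch $C\cap\mathcal K$. Let $H'=1+H\lceil\log_2(2/\nu)\rceil$. By (7), given the history through step $t-H'$ of the batch, step $t$ is a visit to $(s,b)$ with probability at least $\nu/(2A^k)$.

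Discard the first $H'$ steps and split the rest into residue classes modulo $H'$. For large $c_2$, the number of visits in each class stochastically dominates a binomial variable with mean at least $2n/H$. By Chernoff's bound, this number is at least $n/H$ except with probability $e^{-n/(4H)}\le e^{-c_1L/4}$.

Any $H$ such classes supply $n$ visits. A union bound over at most $N^kSA^kH\le\epsilon\delta e^L$ events completes the proof. $\square$

**Lemma 2.** *With probability at least $1-\epsilon\delta/4$, we have $|\hat J(C,\sigma)-J(\sigma,\pi^{-C})|\le\epsilon/4$ for all $C$ and $\sigma$.*

*Proof.* In batch $C\cap\mathcal K$, all agents outside $C$ follow $\pi$. The outcomes $(\bar r,s')$ at successive visits to $(s,b)$ are therefore i.i.d. with the correct law. For the analysis, extend each such sequence to length $n$ by independent draws. By Lemma 1, the extension is needed with probability at most $\epsilon\delta/8$.

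Fix $(C,\sigma)$. Let $P$, $r$ and $J$ be the transition matrix, mean reward and gain of $(\sigma,\pi^{-C})$. The function $h=\sum_{t\ge0}(P^tr-J)$ satisfies $h=r-J+Ph$. By (7), its span is at most $2H$, so we shift it into $[0,2H]$.

At each state $s$, the TD error $X=\bar r-J+h(s')-h(s)$ has mean zero, and $|X|\le3H$. Let $\hat X(s)$ and $\hat Y(s)$ be its empirical first and second moments, and put $z=\sum_s\hat d(s)|\hat X(s)|$. Since $\hat d\hat P=\hat d$,
$$|\hat J-J|=\Big|\sum_s\hat d(s)\hat X(s)\Big|\le z.$$
Stationarity also gives
$$\sum_{s,s'}\hat d(s)\hat P(s,s')\big(h(s')-h(s)\big)^2=2\sum_s\hat d(s)h(s)\big(h(s)-\hat Ph(s)\big)\le4H(1+z),$$
where we used $|h(s)-\hat Ph(s)|\le1+|\hat X(s)|$. Hence $\sum_s\hat d(s)\hat Y(s)\le2+8H(1+z)$.

Apply (8) with $\lambda=4L$ to all triples $(C,\sigma,s)$. There are at most $N^kA^{kS}S\le\epsilon\delta e^L$ of them, so the total failure probability is at most $\epsilon\delta/8$. Averaging with weights $\hat d$ and using Jensen's inequality, we obtain
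$$z\le c''\Big(\sqrt{H(1+z)L/n}+HL/n\Big)$$
for a universal constant $c''$. For large $c_1$, this implies $z\le\epsilon/4$. $\square$

### A.2 Proof of Theorem 1

All estimates lie in $[0,1]$, and every update after the first raises $v$ by more than $\epsilon/2$. There are thus at most $3/\epsilon$ updates and at most $4/\epsilon$ calls to Algorithm 1. This gives the bound on rounds.

It also gives $|\mathcal K|\le p:=\min\{N,3k/\epsilon\}$. Each call therefore runs at most $\sum_{j\le k}\binom{|\mathcal K|}{j}\le(ep/k)^k$ batches, which proves (2). Padding every call to this length makes the communication schedule fixed.

With probability at least $1-\delta$, Lemma 2 holds in every call. At termination, $v$ is the estimate of the current policy made when it was adopted, so $v\le J(\pi)+\epsilon/4$. For every deviation,
$$J(\sigma,\pi^{-C})\le\hat J(C,\sigma)+\frac\epsilon4\le v+\frac{3\epsilon}4\le J(\pi)+\epsilon.\qquad\square$$

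### A.3 Supporting Lemmas for Theorem 2

Put $g=\lceil K/(k-1)\rceil$ and $\tau=\lfloor Q/\Delta^2\rfloor$. If $c$ in (3) is small enough, then
$$8m\le K\le\epsilon^{-2},\qquad8m\Delta\le1,\qquad g\alpha\zeta(K)\le0.01,\qquad100M^2\tau\le2^m. \tag{9}$$
The first two follow from $\max\{k,\log(1/\epsilon)\}\le m\le c\min\{N,\epsilon^{-1/3}\}$. The third uses $g\le3K/k$ and $\zeta(K)\le3\log(1/\epsilon)$. For the last, $M\le1/\epsilon$ and $\tau\le(A/\epsilon^2)^k/\epsilon^2$, so $100M^2\tau\le(A/\epsilon)^{5k}$.

We have $0\le3\Delta\ell+\beta\le1$ and $10\alpha|x|/k\le10\alpha g\le0.1$. Therefore $|\Phi|\le1$ and $f\in[\frac13,\frac23]$.

In Lemmas 3 and 4, fix any keys and needles, and a product distribution that is $(k,\alpha)$-optimal for the payoff $u$. Write $V=\mathbb Eu$, $V_{\rm w}=\mathbb Eu_{\rm w}$ and $V_{\rm r}=\mathbb Eu_{\rm r}$. If $\rho$ is the probability that the switch resets, then
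$$V=\rho V_{\rm r}+(1-\rho)V_{\rm w}.$$
The *modal bit* of worker $i$ is its more likely bit, with ties broken arbitrarily. Let $q_i\le\frac12$ be the probability of the other bit.

**Lemma 3** (Purification). *The following statements hold.*

*(i) The pattern of modal bits is balanced, $\max_iq_i\le\alpha$, and $\sum_iq_i\le0.01$.*

*(ii) Conditioning any set of workers on their modal bits does not lower the probability of balance.*

*(iii) No deviation by at most $k$ workers raises $V_{\rm w}$ by more than $3\alpha$.*

*Proof.* Partition the workers into $g$ groups of size at most $k-1$. Each group together with the switch is a permitted coalition.

*Step 1: $V_{\rm w}>V_{\rm r}$.* Suppose otherwise, so that $V\le V_{\rm r}$. Let the switch reset and let a group $G$ play $0$. By optimality, this raises $\mathbb Eu_{\rm r}$ by at most $\alpha$.

Let $W_G$ count the members of $G$ with bit $1$. When $W\ge1$, we have $\zeta(W)-\zeta(W-W_G)\ge W_G/W$. Summing over the groups gives
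$$\Pr(W\ge1)\le g\alpha\zeta(K)\le0.01.$$
The all-zero pattern is balanced, so $V_{\rm w}\ge98>96\ge V_{\rm r}$. This is a contradiction.

*Step 2: The modal pattern is likely.* We now have $V_{\rm w}>V_{\rm r}\ge95$, so balance has probability at least $0.94$.

Generate bit $i$ by tossing a fair coin with probability $2q_i$, and by taking the modal bit otherwise. Given that some coin is tossed, balance has probability at most $\frac12$. Indeed, once the other bits are fixed, at most one value of that coin gives balance.

Hence some coin is tossed with probability at most $0.12$. The modal pattern thus has probability at least $0.88$. It must be balanced, since unbalanced patterns have total probability at most $0.06$.

*Step 3: Every bit is nearly deterministic.* Let $q_i>0$. Balance has probability at least $0.88$ given that bit $i$ is modal, and at most $0.12$ given that it is not. Conditioning worker $i$ on its modal bit therefore raises the probability of balance. It raises $V_{\rm w}$ by at least
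$$q_i(100\cdot0.76-2)\ge q_i.$$
The modal pattern only becomes more likely, so this argument can be repeated for further workers. This proves (ii).

Now condition a whole group $G$ on its modal bits and let the switch work. This deviation is a mixture of deterministic ones, so it gains at most $\alpha$. Since $V\le V_{\rm w}$, we obtain $\sum_{i\in G}q_i\le\alpha$. Thus $\sum_iq_i\le g\alpha\le0.01$, which proves (i).

*Step 4: The switch rarely resets.* By (i), $V_{\rm w}\ge98\ge V_{\rm r}+2$. The switch alone can gain $\rho(V_{\rm w}-V_{\rm r})$, so $\rho\le\alpha/2\le\frac12$.

A deviation by workers that raises $V_{\rm w}$ by $\gamma>0$ lowers $V_{\rm r}$ by at most $1$. If at most $k$ workers deviate, optimality gives $(1-\rho)\gamma-\rho\le\alpha$. Hence $\gamma\le3\alpha$. $\square$

**Lemma 4** (No Early Solutions). *A joint action drawn from the distribution has level $M$ with probability at least $0.99$.*

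*Proof.* Let $t$ be the level of the modal registers. By Lemma 3(i), it suffices to show that $t=M$. Suppose that $t<M$. We give a deviation that contradicts Lemma 3(iii).

Each deviation below either changes the number of modal $1$-bits among the searchers by $0$ or $\pm k$, or flips both modal bits of one pair. Such a deviation does not lower the probability of balance. To see this, first condition the deviators on their modal bits and apply Lemma 3(ii). Changing their bits afterwards leaves the event of balance unchanged. It therefore suffices to raise $\mathbb E\Phi$ by more than $3\alpha$.

Let $Z$ be the set of searchers whose modal bit is $1$, so that $k$ divides $|Z|$. Let $\mathcal E$ be the event that all $4m$ paired workers have their modal bits. This event is independent of $x$, and $\Pr(\mathcal E^c)\le\min\{4m\alpha,0.01\}$.

*Case 1: $Z\not\subseteq\operatorname{supp}\xi_t$.* Then $|Z|\ge k$. Let $k$ members of $Z$ play $0$. The level does not change, and the last term of (5) improves by at least $9.9\alpha$ in expectation.

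The event $x=\xi_t$ requires some member of $Z$ to play $0$, so it has probability at most $\alpha$. The expected bonus before the deviation is therefore at most $2\Delta(4m\alpha+\alpha)\le2\alpha$, by (9). The net gain exceeds $3\alpha$.

*Case 2: $Z\subseteq\operatorname{supp}\xi_t$ and $\Pr(x=\xi_t)\le\frac12$.* Here $Z$ is either empty or equal to $\operatorname{supp}\xi_t$. Let the $k$ searchers in this support play $\xi_t$. Afterwards $\Pr(x=\xi_t)\ge0.99$.

On $\mathcal E$, the bonus is a fixed number in $[\Delta,2\Delta]$ times $\mathbf 1\{x=\xi_t\}$. Off $\mathcal E$, it falls by at most $2\Delta$. The last term of (5) worsens by at most $10\alpha$. Since $\Delta\ge100\alpha$, the gain is at least
$$0.99\cdot0.49\Delta-0.02\Delta-10\alpha>3\alpha.$$

*Case 3: $\Pr(x=\xi_t)>\frac12$.* The modal value of $w^{(t+1)\bmod2}$ differs from $y_{t+1}$, because the level is $t$. Choose a position where they differ, and let both members of that pair play the correct bit.

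On $\mathcal E$, the level cannot fall, since the other register is unchanged. If the level stays at $t$, then $\Phi$ rises by $(\Delta/m)\mathbf 1\{x=\xi_t\}$. If the level rises, then $\Phi$ rises by at least $3\Delta-2\Delta=\Delta$. Off $\mathcal E$, $\Phi$ falls by at most $1$. The gain is at least
$$\frac{0.99\Delta}{2m}-4m\alpha\ge45m\alpha>3\alpha.\qquad\square$$

A *query* is a joint action $a$, answered by an independent Bernoulli variable with mean $f(a)$. A *batch* is a sequence of queries chosen before any of their answers is seen. Fully adaptive algorithms use batches of size one.

**Lemma 5** (Cost of Reaching the Last Level). *Suppose that an algorithm makes at most $T_0$ queries, where $100MT_0\le2^m$. If $T_0<M\tau/2$, or if the algorithm uses fewer than $M$ batches, then it queries an action of level $M$ with probability at most $0.05$. The probability includes the draw of the keys and needles.*

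*Proof.* *Step 1: A lazy oracle.* Let $f_t$ be defined like $f$, but with the level computed from $y_1,\dots,y_t$ only. It depends only on the keys up to $y_{t+1}$ and the needles up to $\xi_t$.

The lazy oracle keeps a counter $t$, initially $0$. When a query shows $y_{t+1}$, the oracle first increases the counter by one. It answers each query using the function indexed by the current counter.

Call a query *lucky* if it shows some $y_j$ and the counter was at most $j-2$ when its batch began. A run in which the counter is capped at $j-2$ is independent of $y_j$. It makes the same queries as the lazy run in every batch that the lazy run begins with counter at most $j-2$. A union bound over $j$ and the queries shows that a lucky query occurs with probability at most $MT_02^{-m}\le0.01$.

Couple the true and lazy runs by using the same randomness. If no query is lucky, the runs coincide and no query has level above the counter. Moreover, the counter rises at most once per batch. This proves the claim about batches.

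*Step 2: Most stages are long.* Stage $t$ consists of the queries answered using $f_t$. Call it *short* if it ends after fewer than $\tau$ answers.

Condition on the history at the moment when the counter takes the value $t<M$, and on $y_1,\dots,y_t,\xi_0,\dots,\xi_{t-1}$. The pair $(\xi_t,y_{t+1})$ is still uniform. Consider two continuations of the run, padded with dummy queries if necessary. In the first, all answers use $f_t$. In the second, they use $f_t$ with the bonus at level $t$ removed.

If the stage is short, then in the first continuation $y_{t+1}$ is shown by one of the $\tau$ queries chosen after $0,\dots,\tau-1$ answers. The second continuation is independent of $(\xi_t,y_{t+1})$. There, the same event has probability at most $\tau2^{-m}\le0.01$.

The two answer means lie in $[\frac13,\frac23]$. They differ only when $x=\xi_t$, and then by at most $2\Delta/306$. The Kullback–Leibler divergence of such an answer is at most
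$$\frac92\Big(\frac{2\Delta}{306}\Big)^2\le\frac{\Delta^2}{5000}.$$
In the second continuation, each query has $x=\xi_t$ with probability at most $1/Q$. By the chain rule, the divergence of the second continuation from the first over $\tau$ answers, averaged over $(\xi_t,y_{t+1})$, is at most $\tau\Delta^2/(5000Q)\le1/5000$.

Pinsker's and Jensen's inequalities bound the average total variation distance by $0.01$. Each stage is therefore short with probability at most $0.02$.

If the counter reaches $M$ within fewer than $M\tau/2$ queries, then more than $M/2$ stages are short. By Markov's inequality, this has probability at most $0.04$. Adding the probability of a lucky query completes the proof. $\square$

### A.4 Proof of Theorem 2

**Part (a).** Let $\mathcal S=\{0,1\}$, and let every agent's reward equal the current state. After joint action $a$, the state is kept with probability $1-2/H$. Otherwise it is redrawn from $\mathrm{Bernoulli}(f(a))$.

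For a policy $\pi$, put $F_s=\mathbb E_{a\sim\pi(\cdot|s)}f(a)\in[\frac13,\frac23]$. Then
$$J(\pi)=d_\pi(1)=\frac{F_0}{F_0+1-F_1}\in\Big[\frac13,\frac23\Big].$$
The second eigenvalue of $P_\pi$ is $1-\frac2H(F_0+1-F_1)\in[0,1-\frac4{3H}]$. After $H$ steps, the distance to stationarity is at most $\frac23e^{-4/3}<\frac14$. Thus Assumptions 1–2 hold with $\nu=\frac13$.

On $[\frac13,\frac23]^2$ we have $\partial J/\partial F_0\ge3/16>1/6$. Consider deviations that change the policy only at state $0$. If $\pi$ is $(k,\epsilon)$-optimal, they show that $\pi(\cdot|0)$ is $(k,6\epsilon)$-optimal for $f$. Since $306\cdot6\epsilon\le\alpha$, it is also $(k,\alpha)$-optimal for $u$.

We simulate the learner with queries to $f$. A query is needed only when the state is redrawn. By Markov's inequality, more than $200T/H$ queries are needed with probability at most $0.01$, and in that case we stop. Otherwise, we finish with one query drawn from the returned $\pi(\cdot|0)$.

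By Lemma 4, this last query has level $M$ with probability at least $0.5\cdot0.99-0.01>0.05$. If $200T/H+1<M\tau/2$, then (9) shows that Lemma 5 applies, which is a contradiction. Hence
$$T\ge\frac H{200}\Big(\frac{M\tau}2-1\Big)=\Omega\Big(\frac{HQ}{\Delta^3}\Big).$$
Since $K-4m\ge K/2\ge k$, we have $Q\ge(KA/(4k))^k$. Substituting $K$ and $\Delta$ gives (4) for small enough $c$.

**Part (b).** Form a clique of $\lfloor N/4\rfloor$ agents that contains the switch and all workers. Join it by a path of $D-2$ edges to a second clique that contains all remaining agents. The second clique has at least $N/2$ members, and the network has diameter $D$.

There is one state. The members of the second clique receive a common $\mathrm{Bernoulli}(f(a))$ reward, and all other rewards are $0$. The mean team reward is $f$ times a constant that is at least $\frac12$. A $(k,\epsilon)$-optimal policy is therefore $(k,\alpha)$-optimal for $u$.

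Suppose that the learner uses $R$ rounds. Let batch $j$ consist of the steps at which the number of completed rounds lies in $[j(D-2),(j+1)(D-2))$. Information about a reward needs $D-2$ rounds to reach the first clique. The actions of that clique within a batch thus depend only on random bits and on rewards from earlier batches.

Add to the last batch one query drawn from the first clique's returned policies. This gives a query algorithm with $\lfloor R/(D-2)\rfloor+1$ batches and $T_0\le2^{m/2}+1$ queries. By (3), $100MT_0\le2^m$.

By Lemma 4, the final query has level $M$ with probability at least $0.495$. Lemma 5 then requires at least $M$ batches. Therefore
$$R\ge(D-2)(M-1)\ge\frac{cD}{m^2\epsilon}.\qquad\square$$
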